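\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\OPT}{\mathrm{OPT}}
\title{Tight Bounds for Site-by-Site Reductions from Variable to Fixed Supply in Maximum-Profit Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduction to fixed supply that underlies Armaselu's algorithm for the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS). It treats each site separately, replacing it by $k$ co-located sites of constant supply whose time windows lie inside the original one. We determine how well any reduction of this form can preserve the largest quantity collectible by one vehicle that is allowed to wait. Let the original windows have integer endpoints in $[0,T]$, and let $T\to\infty$. For fixed $k$, the best possible factor is $\Theta((\log T/\log\log T)^{1/k})$. For fixed $\epsilon$, a factor of $1+\epsilon$ takes $(1+o(1))\ln\ln T/\ln(1+\epsilon)$ copies per site. We also find the optimal factor, up to $1+o(1)$, when one may randomize among such reductions or keep the best of up to $2^{T^{1/4}}$ of them, provided none overestimates the optimum. The lower bounds need no complexity assumption and hold for collinear sites with equal peak supplies.
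\end{abstract}

\section{Introduction}

This paper concerns the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS) of Armaselu \cite{A20}, which is the following. A depot and $n$ sites lie in the Euclidean plane. Site $s$ is open during a \textit{time window} $[e_s,l_s]$ with integer endpoints in $[0,T]$. It is empty when it opens and fills at an integer rate $\rho_s$, so a visit at time $t$ yields $\rho_s(t-e_s)$. There are $m$ unit-speed vehicles of capacity $Q$, based at the depot, and each site is served at most once. The quantity collected is the \textit{reward}, and the \textit{profit} is the reward less the distance driven.

In the older problem MPRP \cite{AD}, a site offers the same quantity throughout its window. The link between the two problems in \cite{A20} is a one-vehicle reduction, which cuts each window into $k$ pieces and creates a fixed-supply copy of the site for each piece. Lemma 1 of \cite{A20} asserts that the reward is preserved within $1+\epsilon$. There $k$ depends only on $\epsilon$ and on a bound $\alpha$ for the ratio between the peak supplies of two sites. The reduction is used again in \cite{A21}.

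The number of copies matters because a fixed-supply solver is then run on $kn$ sites, and the solver in \cite{A20} has a stated running time of degree $11$. We ask how small $k$ can be when the windows and supplies of the copies are chosen in the best possible way.

\subsection{Related work}

With one vehicle, fixed supplies and no capacity, maximizing the reward is orienteering with time windows. Bansal et al.\ \cite{BBCM} gave an $O(\log^2 n)$-approximation. Zhao and Xiao \cite{ZX} recently reached $O(\sqrt{\log n/\log\log n})$, which is optimal in general metrics unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. These results concern the solver, whereas ours concern the step before it.

The closest techniques are also for fixed supplies. Frederickson and Wittman \cite{FW} trim windows of equal length and shift an optimal route in time to show that much of its reward survives. Chekuri and Korula \cite{CK} compare an instance with a small family of versions in which every window has been shrunk. Our upper bounds borrow the time shift.

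Time-dependent rewards appear in the discounted-reward problem of Blum et al.\ \cite{Blum}. For linear growth, standard rounding in the style of Ibarra and Kim \cite{IK} gives $O(\epsilon^{-1}\log(n/\epsilon))$ copies per site: use geometric levels and ignore the first $\epsilon/n$ fraction of each window. We know of no earlier lower bound on the number of copies.

Section 4 uses two further standard tools, namely a randomly shifted geometric sequence, as in Goemans and Kleinberg \cite{GK}, and Yao's averaging argument \cite{Yao}.

\subsection{Challenges}

A lower bound has to overcome three difficulties.

First, the copies of a site may depend arbitrarily on its location, window and rate. There is no single step function to attack.

Second, only the optimal value has to be preserved. One badly rounded site proves nothing, since the vehicle can come at another time and errors of opposite signs can cancel. We need many sites that err in the same direction along one nearly optimal route.

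Third, an instance tailored to one reduction says nothing about trying many reductions and keeping the best answer.

\subsection{Our contributions}

We call a site-by-site reduction a \textit{rule}, and the factor within which it preserves the optimal one-vehicle reward its \textit{distortion}. For $k$ copies per site, the optimal distortion $c$ satisfies
\[
\Omega\!\left(\frac{\ln T}{k^3\ln\ln T}\right)\le c^k\le O\!\left(\frac{k^2\ln T}{\ln\ln T}\right).
\]
If one may randomize among rules that never overestimate, or keep the best of up to $2^{T^{1/4}}$ of them, the optimal distortion is $(1+o(1))\,\varphi(\frac{\ln\ln T}{k})$, where $\varphi(z)=z/(1-\exp(-z))$. As $T\to\infty$, this gives the following optimal values.

\begin{center}
\begin{tabular}{l|c|c}
 & distortion, $k$ fixed & copies for $1+\epsilon$, $\epsilon$ fixed\\ \hline
one rule & $\Theta\big((\ln T/\ln\ln T)^{1/k}\big)$ & $(1+o(1))\ln\ln T/\ln(1+\epsilon)$\\
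many rules & $(1+o(1))\ln\ln T/k$ & $(1+o(1))\ln\ln T/\varphi^{-1}(1+\epsilon)$
\end{tabular}
\end{center}

In \cite{A20}, $T$ is regarded as a constant, and then $O(1/\epsilon)$ copies do suffice. However, our lower bounds hold with equal peak supplies. So no number of copies depending only on $\epsilon$ and $\alpha$ works for all $T$. Our lower bounds are about site-by-site reductions, and are not hardness results for MPRP-VS itself.

Section 2 defines the model. Section 3 treats a single rule. Section 4 treats many rules, and then discusses capacity, profit and larger fleets. Section 5 lists open questions.

\section{Preliminaries}

We write $\Lambda=\ln T$ and assume that $T$ exceeds an absolute constant. All $o(1)$ terms refer to $T\to\infty$ and are uniform in $k$.

A site $s$ has a location $p_s$, integers $0\le e_s<l_s\le T$ and a positive integer rate $\rho_s$. Its \textit{length} is $L_s=l_s-e_s$, and its \textit{peak supply} is $q_s=\rho_sL_s$. The \textit{phase} of time $t$ at $s$ is $x=(t-e_s)/L_s$, so a visit at phase $x\in[0,1]$ yields $q_sx$. Different sites may have the same location, or even identical data.

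A \textit{route} is a sequence of distinct sites $s_1,s_2,\dots$ with real times $t_i\in[e_{s_i},l_{s_i}]$ such that
\begin{equation}
t_{i}-t_{i-1}\ge d(p_{s_{i-1}},p_{s_i}),
\end{equation}
where $p_{s_0}$ is the depot and $t_0=0$. Thus waiting is allowed, and the final return to the depot has no deadline. (The travelling constraint in \cite{A20} is printed with the opposite inequality. We use the direction implied by the speed limit.) Routes for fixed-supply sites are defined in the same way. Until Section 4.4 there is one vehicle, its capacity does not bind, and $\OPT$ denotes the largest reward of a route.

Fix $T$ and the depot. A \textit{$k$-rule} $R$ is an arbitrary function that maps a site $s$ to at most $k$ fixed-supply sites, its \textit{copies}. They are located at $p_s$, have nonnegative supplies, and have closed windows inside $[e_s,l_s]$ with real endpoints. Applying $R$ to every site of an instance $I$ gives the instance $R(I)$. The rule has \textit{distortion} $c$ if, for every $I$,
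\begin{equation}\label{dist}
\OPT(I)/c\le \OPT(R(I))\le \OPT(I).
\end{equation}
It is \textit{safe} if the right inequality always holds. A rule that errs by factors of at most $c_1$ downwards and $c_2$ upwards has distortion $c_1c_2$ once its supplies are divided by $c_2$.

For a given rule, let $q_sM_s$ be the total supply of the copies of $s$, and let $q_sg_s(x)$ be the total supply of those open at phase $x$. Among the copies open at $x$, the one that opened last is the \textit{leader} at $x$. Ties are broken by a fixed order.

\medskip\noindent\textbf{Lemma 1}. If two phases $x<x'$ of $s$ have the same leader, then $g_s(x')\le g_s(x)$.

\noindent\textbf{Proof}. A copy open at $x'$ opens no later than the leader, hence no later than $x$. So it is also open at $x$. \qed

\medskip
To \textit{delay} a route by $\Delta\ge0$, add $\Delta$ to all its times and drop the sites whose deadlines are missed. By the triangle inequality, the result is a route that is no longer than the original.

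\medskip\noindent\textbf{Lemma 2}. If a route of $I$ visits sites of total peak supply $W$, then $W\le4\Lambda\,\OPT(I)$.

\noindent\textbf{Proof}. Suppose the route visits $s$ at phase $x$, and let $q_sf(\Delta)$ be the yield of $s$ after a delay $\Delta$. For $\Delta\le(1-x)L_s$ we have $f(\Delta)\ge\Delta/L_s$. Since $1\le L_s\le T$,
\[
f(0)+\int_{1/2}^{T}f(\Delta)\frac{d\Delta}{\Delta}\ge x+\frac{(1-x)L_s-1/2}{L_s}\ge\frac12 .
\]
Multiply by $q_s$ and sum over the route. No delayed route collects more than $\OPT(I)$, so $W/2\le(1+\ln 2T)\OPT(I)\le2\Lambda\,\OPT(I)$. \qed

\section{One-rule case}

We first construct a good rule, and then show that no rule is much better.

\subsection{Constructing the copies}

Take thresholds $0<\theta_1<\dots<\theta_k\le1$ and put $\theta_0=0$. The \textit{staircase rule} gives $s$ a copy with window $[e_s+\theta_iL_s,\,l_s]$ and supply $q_s(\theta_i-\theta_{i-1})$ for each $1\le i\le k$. Then $g_s(x)$ is the largest $\theta_i\le x$.

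Every staircase rule is safe. Indeed, given a route of $R(I)$, keep for each site only the visit to its collected copy of largest index $i$. That visit has phase at least $\theta_i$, while the collected copies of the site total at most $q_s\theta_i$.

\medskip\noindent\textbf{Lemma 3}. Let $r=(6k^2\Lambda/\ln\Lambda)^{1/k}$. The staircase rule with thresholds $r^{-k},\dots,r^{-1}$ has distortion $(1+1/k)r$.

\noindent\textbf{Proof}. Put $\theta=r^{-k}$. Since $r^k\ge\sqrt\Lambda$, we have $\ln r\ge(\ln\Lambda)/(2k)$. Fix a route of $I$. Let $S$ be the largest reward in $R(I)$ of any delayed version of it, where each visit collects all open copies.

For $x\ge\theta$ we have $g_s(x)\ge x/r$. So the sites visited at phases at least $\theta$ yield at most $rS$ in $I$.

Let the other sites have total peak supply $W$, so that they yield at most $\theta W$. After a delay $\Delta\in[L_s/r,(1-\theta)L_s]$, such a site is visited at a phase in $[1/r,1]$, and its copies yield $q_s/r$. Integrating against $d\Delta/\Delta$ over $[1/r,T]$ gives
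\[
S\ln(rT)\ge\frac Wr\ln\big(r(1-\theta)\big)\ge\frac{W\ln r}{2r},
\]
because $-\ln(1-\theta)\le2\theta\le(\ln r)/2$. Therefore
\[
\theta W\le2\theta rS\Big(1+\frac{\Lambda}{\ln r}\Big)\le2\theta rS\cdot\frac{3k\Lambda}{\ln\Lambda}=\frac{rS}{k}.
\]
The route thus has reward at most $(1+1/k)rS$ in $I$. \qed

\subsection{Building test instances}

Put the depot at the origin, and let
\[
B=\lfloor T^{2/3}\rfloor,\qquad N=\lfloor T/(4B)\rfloor,\qquad P=NB .
\]
Let $\mathcal L$ be the set of powers of two in $[T^{1/4},T^{1/2}]$, and let $h=|\mathcal L|$. Then
\begin{equation}\label{size}
T/5\le P\le T/4,\qquad N\ge T^{1/3}/5,\qquad h\ge\Lambda/3 .
\end{equation}
Fix a power of two $q\ge T^3$. The \textit{standard site} $(p,e,L)$ lies at the point $p\in\{1,\dots,P\}$ of the horizontal axis. It has window $[e,e+L]$ and rate $q/L$, where $L\in\mathcal L$ and $e$ is an integer with $p\le e\le T-L$. All standard sites have peak supply $q$, and we measure their rewards in units of $q$.

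For the instance consisting of one standard site $s$, we have $\OPT=1$ before applying a rule and $\OPT=M_s$ afterwards. Hence $M_s\le1$ for a safe rule, and $M_s\ge1/c$ for a rule of distortion $c$.

Split the points into $N$ consecutive \textit{blocks} of $B$ points. A \textit{timetable} chooses an offset $\delta_j\in[jB,(j+1)B]$ for each block $j=1,\dots,N$, and sets $\tau_p=p+\delta_j$ for the points $p$ of that block. The offsets are nondecreasing, so one vehicle can be at every $p$ at time $\tau_p$. For $p$ in block $j$, every integer $e\in[p+jB-L,\ p+(j+1)B]$ gives a standard site $(p,e,L)$.

A \textit{test instance} for a timetable has, for each pair $(p,L)$, at most one standard site $s=(p,e,L)$. Its window must contain $\tau_p$, and it may be repeated $w_s\ge1$ times. Let $x_s$ be the phase of $\tau_p$ at $s$. Given a rule $R$, put
\[
X=\sum_s w_sx_s,\qquad G=\sum_s w_sg_s(x_s).
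\]
For $0<\gamma\le1$, call a phase $x$ of $s$ \textit{$\gamma$-clear} if every window endpoint of every copy of $s$ has phase at distance at least $\gamma$ from $x$.

The next lemma says that the timetable is nearly optimal, both before and after the reduction. The reason is that leaving the timetable by a given amount helps with only a few window lengths.

\medskip\noindent\textbf{Lemma 4}. Let $I$ be a test instance.

(a) $\OPT(I)\ge X$ and $\OPT(R(I))\ge G$.

(b) If all $w_s=1$, then $\OPT(I)\le X+4T$.

(c) If every $x_s$ is $\gamma$-clear and $w_sM_s\le2$ for all $s$, then
\[
\OPT(R(I))\le G+2T\big(2+\log_2(1/\gamma)\big).
\]

\noindent\textbf{Proof}. Following the timetable gives (a). For the other parts, cut $(0,T]$ into $T$ half-open \textit{slots} of length one. Distinct points are at distance at least one, so all visits of a route within a slot occur at the same point $p$.

(b) A site of length $L$ visited at time $t$ yields $x_s+(t-\tau_p)/L$. Consider the sites visited in one slot at times after $\tau_p$, and let $L_0$ be their smallest length. The site of length $L_0$ is visited by time $\tau_p+L_0$, so all of them are visited by time $\tau_p+L_0+1\le\tau_p+2L_0$. Their lengths are distinct powers of two, so their terms $(t-\tau_p)/L$ sum to at most $4$. Summing over the slots proves (b).

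(c) The copies that are open at the timetable time of their point have total supply $G$. Suppose some other copy, of a site of length $L$, is visited at time $t$. One of its endpoints lies between $t$ and $\tau_p$, and both times lie in the window of the site. Thus $\gamma L\le|t-\tau_p|\le L$.

If such visits for lengths $L\le L'$ occur in one slot, then $\gamma L'\le L+1\le2L$. So at most $2+\log_2(1/\gamma)$ lengths occur in the slot, and each contributes at most $w_sM_s\le2$. \qed

\medskip
For example, take integer offsets and use all the sites $(p,\tau_p,L)$, so that $X=0$. The optimum is at most $4T$. If every site offered its peak supply throughout its window, the optimum would be $Ph\ge T\Lambda/15$. So Lemma 2 is tight up to a constant, and planning with peak or average supplies distorts the optimum by $\Theta(\log T)$.

\subsection{Finding badly rounded phases}

Suppose, for a contradiction, that a $k$-rule $R$ has distortion $c$ with
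\begin{equation}\label{assume}
c^k<\frac{\Lambda}{3\cdot10^6\,k^3\ln\Lambda}.
\end{equation}
Put $\beta=1+1/k$. For a standard site $s$, let
\[
a_s=\frac{3000\,k^2cM_s\ln\Lambda}{\Lambda},\qquad b_s=\frac{M_s}{2k}.
\]
Since $1/c\le M_s\le1$, we have $a_s\ge3000k^2(\ln\Lambda)/\Lambda$ and $b_s\le1/2$.

The \textit{cells} of $s$ are the open intervals of phases $(y,\beta y)$ with $y\in\{a_s,\beta a_s,\beta^2a_s,\dots\}$ and $\beta y\le b_s$. A cell is \textit{plain} if it contains no window endpoint of a copy. On a plain cell, the leader and $g_s$ are constant. A plain cell is \textit{high} if $g_s\ge\beta^2y$ on it, and \textit{low} if $g_s\le y/(\beta c)$ on it.

\medskip\noindent\textbf{Lemma 5}. Under \eqref{assume}, every standard site has a high cell or a low cell.

\noindent\textbf{Proof}. Suppose $s$ has neither. Then on every plain cell $(y,\beta y)$,
\[
0<\frac{y}{\beta c}<g_s<\beta^2y\le2b_s=\frac{M_s}{k}.
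\]
So every plain cell has a leader. The largest copy has supply at least $M_s/k$, so it is open on no plain cell. This leaves at most $k-1$ possible leaders.

If two plain cells with left ends $y<y'$ share a leader, Lemma 1 gives $y'/(\beta c)<\beta^2y$, that is, $y'/y<\beta^3c$. Hence one copy leads at most $4+\log_\beta c$ plain cells. At most $2k$ cells are not plain. The number $n_0$ of cells therefore satisfies
\[
n_0+1\le 6k+(k-1)\log_\beta c .
\]
By the definition of the cells, $b_s<a_s\beta^{n_0+1}$. Using $\beta^{6k}<500$, we get
\[
\frac{\Lambda}{6000\,k^3c\ln\Lambda}=\frac{b_s}{a_s}<500\,c^{k-1},
\]
which contradicts \eqref{assume}. \qed

\medskip
For each standard site $s$, choose one such cell $(y_s,\beta y_s)$, and call $s$ high or low accordingly. The \textit{target} of $s$ is the set of times whose phase lies in the middle third of this cell. It is an interval of length $y_sL_s/(3k)$. Its phases are $(1/\Lambda)$-clear, because $y_s/(3k)\ge1/\Lambda$.

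\medskip\noindent\textbf{Lemma 6}. Under \eqref{assume}, there is a test instance with at least $T\Lambda/(300k)$ different sites, all high or all low, in which every $\tau_p$ lies in the target of each site at $p$.

\noindent\textbf{Proof}. Choose the offsets uniformly at random. Fix a pair $(p,L)$ with $p$ in block $j$. Then $\tau_p$ is uniform on $A=[p+jB,\ p+(j+1)B]$.

Start from $e_1=p+jB$. Given $e_i$, let $s_i=(p,e_i,L)$ and $e_{i+1}=\lceil e_i+\beta y_{s_i}L\rceil$, and continue while $e_{i+1}\in A$. The target of $s_i$ lies in $(e_i,e_{i+1})$. Since $y_{s_i}L\ge T^{1/4}/\Lambda\ge1$, we have $e_{i+1}-e_i\le3y_{s_i}L$. So the target fills at least a $1/(9k)$ fraction of this interval.

Each step has length at most $L$, so the intervals contained in $A$ have total length at least $B-L\ge0.9B$. Thus $\tau_p$ lies in one of these targets with probability at least $1/(10k)$.

By linearity of expectation and \eqref{size}, some timetable hits a target for at least $Ph/(10k)\ge T\Lambda/(150k)$ pairs. Take the corresponding site for each such pair, and keep the more numerous of the two types. \qed

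\subsection{Analysis}

We now derive a contradiction from the instance $I$ of Lemma 6.

Suppose its sites are high. Take all $w_s=1$. Since $x_s\ge a_s$, we have $X\ge10kT\ln\Lambda$. Also $g_s(x_s)\ge\beta x_s$ for every site. By Lemma 4(a) and (b),
\[
\OPT(R(I))\ge X+X/k\ge X+10T\ln\Lambda>X+4T\ge\OPT(I).
\]
So $R$ is not safe.

Suppose instead that the sites are low. Take $w_s=\lceil1/M_s\rceil$, so that $1\le w_sM_s\le2$. Then $w_sx_s\ge a_s/M_s$, which gives $X\ge10kcT\ln\Lambda$. Hence
\[
G\le\frac{X}{\beta c}=\frac Xc-\frac{X}{(k+1)c}\le\frac Xc-5T\ln\Lambda .
\]
With $\gamma=1/\Lambda$, the additive term in Lemma 4(c) is at most $4T\ln\Lambda$. So
\[
\OPT(R(I))\le X/c-T\ln\Lambda<\OPT(I)/c .
\]

Both cases contradict \eqref{dist}, so \eqref{assume} is false. Combining this with Lemma 3 and $6(1+1/k)^k<17$, we obtain our first main result.

\medskip\noindent\textbf{Theorem 7}. For all sufficiently large $T$ and all $k\ge1$, some $k$-rule has distortion $c$ with
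\[
c^k\le\frac{17k^2\ln T}{\ln\ln T}.
\]
Conversely, every $k$-rule of distortion $c$ satisfies
\[
c^k\ge\frac{\ln T}{3\cdot10^6\,k^3\ln\ln T},
\]
even if \eqref{dist} is required only for collinear sites with equal peak supplies.

\medskip\noindent\textbf{Corollary 8}. Let $T\to\infty$.

(a) For fixed $k$, the optimal distortion of a $k$-rule is $\Theta((\ln T/\ln\ln T)^{1/k})$.

(b) For fixed $\epsilon>0$, the least $k$ for which a $k$-rule has distortion $1+\epsilon$ is $(1+o(1))\ln\ln T/\ln(1+\epsilon)$.

(c) This least $k$ is $O(\epsilon^{-1}\ln\ln T)$ for all $0<\epsilon\le1$, and $\Omega(\epsilon^{-1}\ln\ln T)$ for $(\ln T)^{-1/4}\le\epsilon\le1$, with absolute constants.

\noindent\textbf{Proof}. Part (a) is immediate. For $k=O(\ln\Lambda)$, both bounds of Theorem 7 are $\Lambda^{1+o(1)}$, which gives (b).

For the lower bound in (c), suppose $k\le(\ln\Lambda)/(10\epsilon)$. Then $(1+\epsilon)^k\le\Lambda^{1/10}$, whereas Theorem 7 requires at least $\Lambda^{1/4-o(1)}$.

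For the upper bound, use the thresholds $\theta_{i+1}=\theta_i+\frac\epsilon4\max\{\theta_i,\frac1{4\Lambda}\}$ for as long as they are at most $1$. There are $O(\epsilon^{-1}\ln\Lambda)$ of them, and $g_s(x)\ge x-\frac\epsilon4(x+\frac1{4\Lambda})$. By Lemma 2, an optimal route loses at most $\frac\epsilon2\OPT(I)$. \qed

\section{General case}

We now let the reduction use a family of safe $k$-rules, as follows.

1. Apply every rule $R$ of the family to $I$, or apply one drawn at random.

2. Solve the resulting fixed-supply instances optimally.

3. Report the largest value found.

The family, or the distribution, may depend on $T$ and $k$ but not on $I$. It has distortion $c$ if the reported value, or its expectation, is always at least $\OPT(I)/c$.

Put $\lambda=(\ln\Lambda)/k$, and recall that $\varphi(z)=z/(1-\exp(-z))$. The function $\varphi$ is increasing, $\varphi(z)/z$ is decreasing, and $1\le\varphi(z)\le1+z$. In particular, changing $z$ by a factor $1+o(1)$ changes $\varphi(z)$ by a factor $1+o(1)$.

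\subsection{Shifting the thresholds}

\noindent\textbf{Lemma 9}. There are $\nu=\lceil(\ln\Lambda)^2\rceil$ staircase $k$-rules such that, for every $I$, the average of $\OPT(R(I))$ over these rules is at least $(1-o(1))\OPT(I)/\varphi(\lambda)$.

\noindent\textbf{Proof}. Define $r$ and $\sigma$ by $r^k=\Lambda(\ln\Lambda)^2$ and $\sigma^\nu=r$. For $j=1,\dots,\nu$, rule $j$ has the thresholds $\sigma^{-(j+i\nu)}$ with $0\le i<k$.

Given a phase $x>0$, let $z$ be the least positive integer with $\sigma^{-z}\le x$. Then $\sigma^{-z}\ge x/\sigma$. Each of $\sigma^{-z},\dots,\sigma^{-(z+\nu-1)}$ is either a threshold or smaller than $r^{-k}$, and those that are thresholds belong to different rules. Since $\nu(1-1/\sigma)\le\ln r$, the average of $g_s(x)$ over the rules is at least
\[
\frac{x}{\sigma}\cdot\frac{1-1/r}{\nu(1-1/\sigma)}-r^{-k}\ge\frac{x}{\sigma\varphi(\ln r)}-r^{-k}.
\]
This bound also holds at $x=0$. Summing along an optimal route and using Lemma 2, the average reward is at least
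\[
\Big(\frac1{\sigma\varphi(\ln r)}-\frac4{(\ln\Lambda)^2}\Big)\OPT(I).
\]
Finally, $\sigma=1+o(1)$, $\ln r=(1+o(1))\lambda$ and $\varphi(\ln r)=O(\ln\Lambda)$. \qed

\subsection{Drawing a random instance}

If $k>(\ln\Lambda)^2$, then $\varphi(\lambda)=1+o(1)$, and a matching lower bound follows from safety alone. So assume $k\le(\ln\Lambda)^2$, and put
\[
x_0=\frac{(\ln\Lambda)^3}{\Lambda},\qquad \eta=\frac1{\ln\Lambda},\qquad \gamma=\Lambda^{-3}.
\]
For $L\in\mathcal L$, let $A_L$ be the set of integers in $[x_0L,L]$, and let
\[
Z_L=\sum_{i\in A_L}\frac1{i^2},\qquad H_L=\sum_{i\in A_L}\frac1i=(1+o(1))\ln\Lambda .
\]

We draw a test instance $I$ with all choices independent. Each offset $\delta_j$ is uniform on $\{jB+1,\dots,(j+1)B\}$. For each pair $(p,L)$, we pick $i\in A_L$ with probability $1/(Z_Li^2)$ and include the site $(p,\tau_p-i,L)$ once. Its phase is $x_s=i/L$, which has mean $H_L/(Z_LL)$. The instance has $Ph=O(T\log T)$ sites, and it always satisfies
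\begin{equation}\label{X}
X\ge Phx_0\ge T(\ln\Lambda)^3/15 .
\end{equation}

Fix a safe $k$-rule $R$. Call a $\gamma$-clear phase $x$ of $s$ \textit{inflated} if $g_s(x)>(1+\eta)x$. Define
\[
u_s(x)=\begin{cases}1&\text{if $x$ is not $\gamma$-clear,}\\ 0&\text{if $x$ is inflated,}\\ g_s(x)&\text{otherwise,}\end{cases}
\qquad\qquad U=\sum_su_s(x_s).
\]
Since $M_s\le1$, we have $0\le u_s\le1$.

\medskip\noindent\textbf{Lemma 10}. For every outcome, $\OPT(R(I))\le U+O(T\ln\Lambda)$.

\noindent\textbf{Proof}. A site whose phase is not $\gamma$-clear contributes at most $M_s\le1$ to any route. By Lemma 4(c), the other sites contribute at most the sum of their values $g_s(x_s)$, plus $O(T\ln\Lambda)$. It remains to bound the part of this sum that comes from inflated phases.

Those sites form a test instance $I'$, with sums $X'$ and $G'$. Safety and Lemma 4 give
\[
(1+\eta)X'\le G'\le\OPT(R(I'))\le\OPT(I')\le X'+4T .
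\]
Hence $X'\le4T/\eta$, and $G'=O(T\ln\Lambda)$. \qed

\medskip\noindent\textbf{Lemma 11}. $\mathbb E[U]\le(1+o(1))\,\mathbb E[X]/\varphi(\lambda)$, uniformly over safe $k$-rules.

\noindent\textbf{Proof}. Fix a standard site $s$ of length $L$, and put $y_i=Lu_s(i/L)/i$. We claim that
\begin{equation}\label{claim}
\sum_{i\in A_L}\frac{y_i}{i}\le(1+o(1))\frac{H_L}{\varphi(\lambda)} .
\end{equation}

At most $2k(2\gamma L+1)$ indices give a phase that is not $\gamma$-clear. Each contributes $L/i^2\le\Lambda^2/L$, so together they contribute $o(1)$.

Group the remaining indices with $y_i>0$ by the leader at phase $i/L$. There are at most $k$ groups, and $y_i\le1+\eta$ in all of them. Consider a group, and let $\ell$ be the sum of $1/i$ over it. Let $0<v\le1$. If $i<i'$ belong to the group and $y_{i'}\ge(1+\eta)v$, then Lemma 1 gives
\[
(1+\eta)vi'\le Lg_s(i'/L)\le Lg_s(i/L)\le(1+\eta)i,
\]
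so $i'\le i/v$. Therefore the sum of $1/i$ over the members with $y_i\ge(1+\eta)v$ is at most $\min\{\ell,\ln(1/v)\}+1/(x_0L)$. Integrating over $v$, the group contributes at most
\[
(1+\eta)\Big(1-\exp(-\ell)+\frac1{x_0L}\Big)
\]
to the left side of \eqref{claim}.

The values $\ell$ of the groups sum to at most $H_L$. By concavity, the left side of \eqref{claim} is at most
\[
(1+\eta)\,k\big(1-\exp(-H_L/k)\big)+o(1)=(1+\eta)\frac{H_L}{\varphi(H_L/k)}+o(1).
\]
The main term is at least $1-\exp(-H_L)\ge1/2$, and $H_L/k=(1+o(1))\lambda$. This proves \eqref{claim}.

Now fix a pair $(p,L)$. The opening time $e=\tau_p-i$ takes at most $B+L$ values. Each pair $(e,i)$ occurs with probability at most $1/(BZ_Li^2)$. Applying \eqref{claim} to each possible site $(p,e,L)$, the expected contribution of $(p,L)$ to $U$ is at most
\[
\frac{B+L}{B}\cdot\frac{(1+o(1))H_L}{Z_LL\,\varphi(\lambda)} .
\]
Its expected contribution to $X$ is $H_L/(Z_LL)$, and $L=o(B)$. Summing over the pairs proves the lemma. \qed

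\subsection{Analysis}

By \eqref{X} and $\varphi(\lambda)\le1+\ln\Lambda$, both $T\ln\Lambda$ and $Ph/\Lambda^2$ are $o(\mathbb E[X]/\varphi(\lambda))$. So Lemmas 4(a), 10 and 11 give
\[
\mathbb E[\OPT(R(I))]\le(1+o(1))\,\mathbb E[\OPT(I)]/\varphi(\lambda)
\]
for every safe $k$-rule $R$. Averaging over a distribution of such rules, some outcome $I$ satisfies the same bound with the expectation taken over $R$ alone.

For a family of rules we use concentration. Each of $U$ and $X$ is a sum of $N$ independent terms in $[0,Bh]$, one per block. By Hoeffding's inequality \cite{H}, each of the events
\[
U\ge\mathbb E[U]+Ph/\Lambda^2,\qquad X\le\mathbb E[X]-Ph/\Lambda^2
\]
has probability at most $\exp(-2N/\Lambda^4)$. Since $N\ge T^{1/3}/5$, some outcome avoids the second event and also avoids the first for each of $2^{T^{1/4}}$ given rules. For this outcome, all these rules satisfy
\[
\OPT(R(I))\le(1+o(1))X/\varphi(\lambda)\le(1+o(1))\OPT(I)/\varphi(\lambda).
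\]
Together with Lemma 9, this proves our second main result.

\medskip\noindent\textbf{Theorem 12}. As $T\to\infty$, uniformly in $k$, the optimal distortion of a distribution over safe $k$-rules is
\[
(1+o(1))\,\varphi\Big(\frac{\ln\ln T}{k}\Big).
\]
The same holds for families of at most $2^{T^{1/4}}$ safe $k$-rules, and $\lceil(\ln\ln T)^2\rceil$ rules attain the bound. The lower bounds hold on instances with $O(T\log T)$ collinear sites of equal peak supply.

\medskip
Since $\varphi(z)\sim z$ as $z\to\infty$, and $\varphi$ is continuous and increasing, we obtain the following.

\medskip\noindent\textbf{Corollary 13}. In both settings of Theorem 12, the optimal distortion for fixed $k$ is $(1+o(1))\ln\ln T/k$. For fixed $\epsilon>0$, distortion $1+\epsilon$ takes $(1+o(1))\ln\ln T/\varphi^{-1}(1+\epsilon)$ copies per site.

\medskip
As $\epsilon\to0$, we have $\varphi^{-1}(1+\epsilon)\sim2\epsilon$. Thus using many rules reduces the distortion exponentially when $k$ is fixed, but saves only about half of the copies when high accuracy is required.

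\subsection{Variants of the model}

\noindent\textit{One copy per site.} The algorithm in \cite{A20} finally keeps only one visited copy of each site. Suppose, accordingly, that a route of $R(I)$ may collect only one copy per site. Define $g_s$ and $M_s$ with maxima in place of sums, and give the $i$th staircase copy the supply $q_s\theta_i$. Lemmas 1, 4 and 5 hold with the same proofs, and so do both theorems.

\smallskip\noindent\textit{Capacity.} If the vehicle collects the minimum of $Q$ and its reward, as in \cite{AD}, both optima are truncated at $Q$. This preserves \eqref{dist}, so the upper bound of Theorem 7 still holds. The lower bounds use a capacity that does not bind. The assumption $Q<\sum_sq_s$ of \cite{A20} can be met by adding sites farther than $T$ from the depot.

\smallskip\noindent\textit{Profit.} Both lower bounds also hold when $\OPT$ denotes profit. A route has length at most $2T$, which is less than one unit of $q$. So Lemma 4(a) loses at most $1$, and every argument that uses it has room for this loss. The one-site instances still give $M_s\le1$ and $M_s\ge1/c$, since both sides pay the same distance. In the other direction, Lemma 3 turns a route of reward $V$ and length $C$ into one of profit at least $V/c-C$. We do not claim a multiplicative guarantee for profit.

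\smallskip\noindent\textit{Larger fleets.} Without capacities, the upper bounds for reward hold for any number of vehicles in any metric. One delays all routes by the same amount. For safety, one assigns each site to the vehicle that collects its copy of largest index.

\section{Conclusions and Future Work}

We determined how accurately a site-by-site reduction can turn linearly growing supply into fixed supply for one vehicle. For a fixed accuracy $1+\epsilon$, the number of copies must grow as $\ln\ln T$. We found the leading constant both for one rule and for many rules.

The two bounds of Theorem 7 on $c^k$ differ by a large constant and a power of $k$, which we have not tried to optimize. We also leave two questions open.

\textbf{Global reductions}. Can a polynomial-time reduction that inspects the whole instance reach $1+\epsilon$ with a number of copies independent of $T$ and $n$?

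\textbf{Capacitated fleets}. With several vehicles and binding capacities, copies let vehicles share the load of one site. What distortion is then achievable?

\end{document}
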